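\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\large\textbf{A maximum principle for infinite dimensional SDEs\\
under moment conditions along the optimal pair}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Necessary conditions of optimality are obtained for a Hilbert space valued stochastic
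differential equation driven by a continuous local martingale, with a possibly non-convex
control domain. No global Lipschitz or monotonicity condition is imposed, and the quadratic
variation may be unbounded or singular. We assume that the data are smooth near the optimal
trajectory, that the quadratic variation and the local derivative bounds of the dynamics have
all moments, that cost increments and local cost derivatives are bounded in $L^\gamma$, and
that the variational equation satisfies an $L^r$ estimate. Pontryagin's condition (uncontrolled
noise) then holds if $1/\gamma+2/r<1$, and Peng's condition (controlled noise) holds if
$1/\gamma+4/r<1$. Each can fail when the corresponding sum exceeds $1$. We also show that, for
a given noise, the principle holds for all problems with random coefficients and bounded
derivatives if and only if the quadratic variation has all conditional exponential moments at
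every positive time.
\end{abstract}

\section{Introduction}\label{sec1}
We consider the controlled stochastic differential equation (SDE)
\begin{equation}\label{sde}
\left\{\begin{array}{l}
dX(t)=F(t,X(t),u(t))\,dt+G(t,X(t),u(t))\,dM(t),\quad 0\le t\le T,\\[2pt]
X(0)=x_0,
\end{array}\right.
\end{equation}
in a separable Hilbert space $K$. The noise $M$ is a Hilbert space valued continuous local
martingale, and the control takes its values in a separable metric space $U$. We look for
conditions satisfied by the minimizers of
\[
J=\E\Big[\int_0^T\ell(t,X(t),u(t))\,dt+h(X(T))\Big].
\]

Al-Hussein \cite[Theorem~5.3]{AH} proved Pontryagin's principle for this problem under three
main restrictions. The mapping $G$ does not depend on the control, the derivatives $F_x$ and
$G_x$ are bounded, and the tensor quadratic variation of $M$ has a density in time dominated by
a fixed nuclear operator. The removal of the first restriction is described there as open.

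For Wiener noise, control in $G$ was treated by Peng \cite{Peng} in finite dimensions, and by
Du \& Meng \cite{DuMeng}, Fuhrman, Hu \& Tessitore \cite{FHT} and L\"u \& Zhang \cite{LZ} for
evolution equations. The other two restrictions have persisted in various forms. Orrieri
\cite{Orr} replaces the Lipschitz condition on the drift by global dissipativity. Song \& Wang
\cite{SW} treat local martingales with a spatial parameter, for a convex control domain and
under uniform bounds on the local characteristic. Hu, Liu \& Tang \cite{HLT} handle an unbounded
driver of finite variation by weighted moment estimates. For recent work on jumps, which we do
not consider, see \cite{Jumps}.

Such global hypotheses keep a perturbed trajectory close to the optimal one in the mean. This
is a real issue: Hairer, Hutzenthaler \& Jentzen \cite{HHJ} showed that expectations may depend
very irregularly on the initial state even for smooth bounded coefficients. Criteria that exclude
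this by exponential moments are given in \cite{CHJ}. The deterministic principle, in contrast,
needs smoothness only near the optimal trajectory.

In this paper the global hypotheses are replaced by a moment bound for the equation
\emph{linearized along the optimal pair}. Put $j=1$ for Pontryagin's condition, where $G$ is
uncontrolled, and $j=2$ for Peng's condition. Suppose that the data are smooth in a tube around
the optimal trajectory, and that the quadratic variation and the derivative bounds of $F,G$ in
the tube have all moments. Suppose also that the cost increments and the cost derivatives in the
tube are bounded in $L^\gamma$, and that the linearized equation maps bounded inputs boundedly
into $L^r$. Our main result, Theorem~\ref{main}, gives the maximum principle when
\begin{equation}\label{exponents}
\frac1\gamma+\frac{2j}{r}<1 .
\end{equation}
It contains \cite[Theorem~5.3]{AH} and needs none of the three restrictions above. For bounded
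costs with bounded derivatives, \eqref{exponents} reads $r>2$ for Pontryagin's condition and
$r>4$ for Peng's.

Two further results describe the limits of the principle. Theorem~\ref{sharp} gives a
counterexample whenever the left side of \eqref{exponents} exceeds $1$. The case of equality is
not decided here. Theorem~\ref{char} identifies the continuous local martingales for which the
principle holds for \emph{all} problems with bounded derivatives, random coefficients being
allowed. They are those with $\E[e^{\lambda\la M\ra_T}\mid\F_t]<\infty$ a.s. for all
$\lambda,t>0$. To our knowledge these three theorems are new in finite dimensions as well.

Several tools come from earlier work. The second order spike expansion is Peng's. We define the
second adjoint process by a conditional bilinear form as in \cite{DuMeng,FHT}, and estimate the
first by duality, in the spirit of \cite{LZ}. Stopping a nonlinear equation while it is still
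close to its linearization is a familiar device in small noise analysis, see \cite{BG}. That only
the reference control needs differentiable coefficients is known in deterministic control as
the {\L}ojasiewicz refinement \cite{Suss}. The growth by random rotation in our counterexamples
also underlies \'Emery's example on matrix exponentials, discussed in \cite{Jack}.

Section~\ref{sec2} fixes the notation and Section~\ref{sec3} states the assumptions. The
estimates for spike variations occupy Section~\ref{sec4}. In Section~\ref{sec5} we construct the
adjoint processes and prove the maximum principle. Section~\ref{sec6} contains the two converse
results and some examples.

\section{Preliminary notation}\label{sec2}
The filtered space $(\Omega,\F,\{\F_t\},\PP)$ satisfies the usual conditions, and it may carry
discontinuous martingales. Let $K,E$ be real separable Hilbert spaces and let $L_2(E;K)$ be the
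space of Hilbert--Schmidt operators. We write $|\cdot|$ and $\la\cdot,\cdot\ra$ in all these
spaces, and $^\top$ for the adjoint. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $q'$ is the
conjugate exponent. All exponents are finite. For a process $p$ we put
$|p|_\infty=\sup_{t\le T}|p(t)|$. A random variable $V\ge0$ has \emph{all exponential moments} if
$\E e^{\lambda V}<\infty$ for every $\lambda>0$. The letter $C$ denotes constants.

Let $M$ be a continuous $E$-valued local martingale with $M(0)=0$. We fix a \emph{clock}, that
is, a continuous adapted nondecreasing process $c$ with $c(0)=0$ such that
\[
\la\!\la M\ra\!\ra_t=\int_0^t\Q(s)\,dc(s)
\]
for a predictable process $\Q$ of nonnegative nuclear operators. The scalar quadratic variation
$c=\la M\ra$ is always a clock, with $\tr\Q=1$. In \cite{AH} the clock is $c(t)=t$.

An \emph{integrand} is a predictable $L_2(E;K)$-valued process $g$ which vanishes on $\ker\Q$ and
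satisfies $\int_0^T|g|^2dc<\infty$ a.s. We write $\int g\,d\tM$ for $\int g\,\Q^{-1/2}dM$. This is
a continuous local martingale with tensor quadratic variation $\int gg^\top dc$. A $K$-valued
local martingale $N$ is \emph{orthogonal} to $M$ if each coordinate of $N$ has zero covariation
with each coordinate of $M$. Every square integrable martingale starting at $0$ decomposes
uniquely as $\int g\,d\tM+N$ with such an $N$. We refer to \cite{Met} for these facts and to
\cite{DM} for the general theory of processes. The Burkholder--Davis--Gundy inequality is
abbreviated BDG.

Put $\theta(t)=t+c(t)$, and choose predictable $a,b$ with values in $[0,1]$ such that
$dt=a\,d\theta$ and $dc=b\,d\theta$. On $[0,T]\times\Omega$, ``a.e.'' refers to $d\theta\,d\PP$.
For $s\ge0$ and a measurable process $\phi$ let
\[
\tau_s=\inf\{t:\theta(t)\ge s\}\wedge T,\qquad \phi[s]=\phi(\tau_s)1_{\{s<\theta(T)\}} .
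\]
Since $\theta$ is continuous and strictly increasing,
$\int_{\tau_s}^{\tau_{s+\eps}}\phi\,d\theta=\int_s^{s+\eps}\phi[s']\,ds'$. If $\phi$ is real and
bounded, Lebesgue's differentiation theorem and Fubini's theorem give, for almost every $s$,
\begin{equation}\label{leb}
\frac1\eps\int_{\tau_s}^{\tau_{s+\eps}}\phi\,d\theta\longrightarrow\phi[s]
\quad\text{in every }L^q(\Omega),\text{ as }\eps\downarrow0 .
\end{equation}

\section{Formulation of the control problem}\label{sec3}
The mappings $F$, $\sigma:=G\Q^{1/2}$ and $\ell$ are defined on
$[0,T]\times\Omega\times K\times U$, with values in $K$, $L_2(E;K)$ and $\mathbb R$. They are
predictable in $(t,\omega)$ and continuous in $(x,u)$. The terminal cost $h$ is $\F_T$-measurable
in $\omega$ and continuous in $x$, and $x_0$ is $\F_0$-measurable.

A pair $(X,u)$ is \emph{admissible} if $u$ is predictable, $X$ is a continuous adapted solution
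of \eqref{sde}, and the random cost
\[
\J(X,u)=\int_0^T\ell(t,X(t),u(t))\,dt+h(X(T))
\]
is well defined and integrable. It is \emph{optimal} if it minimizes $J=\E\J$ over the admissible
pairs.

Fix an optimal pair $(X^*,u^*)$. For $\phi=F,\sigma,\ell$ and $v\in U$ write
\[
\hat\phi(t,x)=\phi(t,X^*(t)+x,u^*(t)),\qquad
\delta^v\phi(t,x)=\phi(t,X^*(t)+x,v)-\hat\phi(t,x),
\]
and put $\hat h(x)=h(X^*(T)+x)$. We also fix $\gamma,r\in(1,\infty)$ and $j\in\{1,2\}$.
\emph{When $j=1$ we require that $G$ does not depend on the control.} There are three
assumptions.

\medskip\noindent
(E1) The mappings $\hat F,\hat\sigma,\hat\ell,\hat h$ are $j$ times continuously Fr\'echet
differentiable in $x$ on the open unit ball $B$ of $K$. On $B$, the derivatives
$\hat F_x(t,\cdot)$ and $\hat\sigma_x(t,\cdot)$ are bounded by $R(t)$ and Lipschitz with constant
$R(t)$. Here $R\ge1+\theta$ is continuous, adapted and nondecreasing, and $R(T)$ has all moments.
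The derivatives of orders $1,\dots,j$ of $\hat\ell(t,\cdot)$ and of $\hat h$ are bounded on $B$ by
a predictable $\kappa(t)$ and an $\F_T$-measurable $\kappa_0$ respectively, with
\[
\bar\kappa:=\kappa_0+\int_0^T\kappa(t)\,dt\in L^\gamma(\Omega).
\]

Let $A(t)=\hat F_x(t,0)$ and $S(t)=\hat\sigma_x(t,0)$. An \emph{input} $\iota=(\tau,\xi,f,g)$
consists of a stopping time $\tau\le T$, an $\F_\tau$-measurable $\xi\in K$, a predictable
$K$-valued $f$ and an integrand $g$. Its \emph{size}
\[
|\iota|=|\xi|+\int_0^T|f|\,dt+\Big(\int_0^T|g|^2dc\Big)^{1/2}
\]
is required to be a.s. finite. When $\xi=0$ we write simply $(f,g)$. By localization, the
variational equation
\begin{equation}\label{lin}
p(t)=\xi1_{\{t\ge\tau\}}+\int_0^t(Ap+f)\,ds+\int_0^t(Sp+g)\,d\tM
\end{equation}
has a unique solution. If the input vanishes before some stopping time, so does the solution.

\medskip\noindent
(E2) There is $C$ such that $\||p|_\infty\|_r\le C$ whenever $|\iota|\le1$ a.s.

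\medskip
For $v\in U$ and $n\in\mathbb N$ consider the predictable set
\[
D_{v,n}=\Big\{(t,\omega):\theta(t)\le n,\ \sup_{|x|\le1/n}
\big(|\delta^vF|+|\delta^v\sigma|+|\delta^v\ell|\big)(t,x)\le n\Big\}.
\]
By continuity these sets increase to $[0,T]\times\Omega$ as $n\to\infty$.

\medskip\noindent
(E3) For all $v,n$ and every predictable $D\subset D_{v,n}$, the control $u_D$ equal to $v$ on $D$
and to $u^*$ elsewhere belongs to an admissible pair $(X_D,u_D)$ with
\[
\|\J(X_D,u_D)-\J(X^*,u^*)\|_\gamma\le C_{v,n},
\]
where $C_{v,n}$ does not depend on $D$.

\medskip
Only (E3) involves states far from $X^*$. It holds, for instance, if $\ell,h$ are bounded and
\eqref{sde} is solvable for every control. To cover the $C^1$ coefficients of \cite{AH}, we also
allow the following substitute for (E1).

\medskip\noindent
(E1$'$) We have $j=1$, and (E1) holds except that $\hat F_x,\hat\sigma_x$ need not be Lipschitz.
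In addition $F,\sigma$ are Lipschitz in $x\in K$ with a deterministic constant, and $c(T)$ has all
exponential moments.

\medskip
In Sections~\ref{sec4} and \ref{sec5} we assume (E1) or (E1$'$), together with (E2), (E3) and
\eqref{exponents}. Lemma~\ref{expo} uses none of these.

\section{Estimates}\label{sec4}
We first extend (E2) to unbounded inputs.

\begin{lem}\label{unb}
If $q,q_0\ge1$ and $1/q>1/q_0+1/r$, then the solution of \eqref{lin} satisfies
$\||p|_\infty\|_q\le C\,\||\iota|\|_{q_0}$.
\end{lem}
\begin{proof}
By homogeneity let $\||\iota|\|_{q_0}=1$. The process
$w(t)=\int_0^t|f|\,ds+(\int_0^t|g|^2dc)^{1/2}$ is continuous and nondecreasing. Put $I_0=[0,1]$,
$I_k=(2^{k-1},2^k]$ for $k\ge1$, and let $p_k$ be the solution with input
\[
\big(\tau,\ \xi1_{\{|\xi|\in I_k\}},\ f1_{\{w\in I_k\}},\ g1_{\{w\in I_k\}}\big).
\]
This input has size at most $2^{k+1}$. For $k\ge1$ it vanishes before the first time at which
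$w(t)+|\xi|1_{\{t\ge\tau\}}$ exceeds $2^{k-1}$. Hence $p_k=0$ on $\{|\iota|\le2^{k-1}\}$. For the
same reason $p=\sum_{k\le l}p_k$ on $\{|\iota|\le2^l\}$. By (E2) and the inequalities of H\"older
and Markov,
\[
\||p_k|_\infty\|_q\le C\,2^k\,\PP(|\iota|>2^{k-1})^{1/q-1/r}\le C\,2^{k(1-q_0(1/q-1/r))},
\qquad k\ge1 .
\]
These bounds are summable, and (E2) bounds $p_0$.
\end{proof}

The next lemma gives a simple sufficient condition for (E2).

\begin{lem}\label{expo}
Let $k,L\ge0$ be predictable, and let $V=\int_0^Tk\,dt+\int_0^TL^2dc$ have all exponential
moments. Suppose that
\[
p(t)=\xi1_{\{t\ge\tau\}}+\int_0^t(f_1+f)\,ds+\int_0^t(g_1+g)\,d\tM,
\]
where $\la f_1,p\ra\le k|p|^2$, $|g_1|\le L|p|$, and the input $(\tau,\xi,f,g)$ has size at most a
constant $\lambda$. Then $\||p|_\infty\|_q\le C\lambda$ for every $q$, with $C$ depending only on
$q$ and the law of $V$.
\end{lem}
\begin{proof}
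We may take $\lambda=1$. The function $\log(1+|x|^2)$ has gradient $2x/(1+|x|^2)$, and its Hessian
is at most $2/(1+|x|^2)$. It\^o's formula gives
\[
\log(1+|p(t)|^2)\le C(1+V)+m(t),\qquad\la m\ra_T\le C(1+V),
\]
where $m$ is a continuous local martingale with $m(0)=0$. For all $\beta,y>0$ the exponential
martingale inequality yields
\[
\PP(|m|_\infty>y)\le2e^{-\beta y/2}+\PP(C(1+V)>y/\beta).
\]
So $|m|_\infty$ has all exponential moments, with bounds that depend only on the law of $V$.
\end{proof}

Under (E1$'$), therefore, (E2) and Lemma~\ref{unb} hold with arbitrarily large $r$.

Now fix $v,n$, a predictable set $D\subset D_{v,n}$ and $s\ge0$. For small $\eps>0$ put
\[
D_\eps=D\cap(\tau_s,\tau_{s+\eps}],\qquad\eps_j=\eps^{1/j}.
\]
Let $(X_\eps,u_\eps)$ be the pair which (E3) assigns to $D_\eps$, and let $\Delta=X_\eps-X^*$. By
\eqref{exponents} we can choose $\alpha\in(0,1/2)$ such that
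\begin{equation}\label{mu}
\mu:=(\tfrac12-\alpha)\,r>j\gamma' .
\end{equation}
We follow $\Delta$ only up to the stopping time
\[
\rho=\inf\big\{t:|\Delta(t)|\ge\eta\ \text{ or }\ R(t)\ge\eps_j^{-\alpha/2}\big\}\wedge T,
\qquad\eta=\eps_j^{1/2+\alpha},
\]
and we take $\eps$ so small that $\eta<1/n$. Denote first order Taylor remainders by
\[
\phi^\circ(t,x)=\hat\phi(t,x)-\hat\phi(t,0)-\hat\phi_x(t,0)x,
\]
and similarly for $h$. On $[0,\rho]$ the process $\Delta$ coincides with the solution $p_\eps$ of
\eqref{lin} whose input is the sum of
\begin{equation}\label{inputs}
\begin{split}
\iota^1_\eps&=1_{(0,\rho]}1_{D_\eps}\big(\delta^vF(\cdot,\Delta),\,\delta^v\sigma(\cdot,\Delta)\big),\\
\iota^2_\eps&=1_{(0,\rho]}\big(F^\circ(\cdot,\Delta),\,\sigma^\circ(\cdot,\Delta)\big).
\end{split}
\end{equation}

\begin{lem}\label{stop}
As $\eps\downarrow0$,
\[
\||p_\eps|_\infty\|_r=O(\eps_j),\qquad\PP(\rho<T)=O(\eps_j^{\mu}).
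\]
Under (E1) we also have $|\iota^2_\eps|\le\eps_j^{1+\alpha}$.
\end{lem}
\begin{proof}
The sections of $D_\eps$ have $\theta$-measure at most $\eps$, and $\delta^v\sigma=0$ when $j=1$.
Hence $|\iota^1_\eps|\le2n\eps_j$.

Under (E1), $|F^\circ|$ and $|\sigma^\circ|$ are at most $\frac12R|x|^2$. If $\rho>0$ we obtain
\[
|\iota^2_\eps|\le\tfrac12R(\rho)\,\eta^2\big(\rho+c(\rho)^{1/2}\big)\le R(\rho)^2\eta^2
\le\eps_j^{1+\alpha},
\]
and if $\rho=0$ this input vanishes. The first estimate now follows from (E2).

Under (E1$'$), Lemma~\ref{expo} applies to $\Delta$ with $f=1_{D_\eps}\delta^vF(\cdot,0)$ and
$g=0$. Thus $|\Delta|_\infty=O(\eps)$ in every $L^q$. Since
$|\iota^2_\eps|\le4R(T)^2|\Delta|_\infty$, the first estimate follows from Lemma~\ref{unb}, used
with a larger value of $r$.

In both cases
\[
\PP(\rho<T)\le\PP(|p_\eps|_\infty\ge\eta)+\PP\big(R(T)\ge\eps_j^{-\alpha/2}\big).
\]
The first term is $O((\eps_j/\eta)^r)=O(\eps_j^\mu)$. The second decays faster than any power of
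$\eps$.
\end{proof}

Define the linearized cost by
\[
\mathcal L(p)=\la\hat h_x(0),p(T)\ra+\int_0^T\la\hat\ell_x(t,0),p(t)\ra\,dt .
\]

\begin{lem}\label{cost}
We have $J(X_\eps,u_\eps)-J(X^*,u^*)=\E\,\mathcal K_\eps+o(\eps)$, where
\[
\mathcal K_\eps=\mathcal L(p_\eps)+1_{\{\rho=T\}}h^\circ(\Delta(T))
+\int_0^\rho\big(\ell^\circ(t,\Delta)+1_{D_\eps}\delta^v\ell(t,\Delta)\big)\,dt .
\]
\end{lem}
\begin{proof}
On $\{\rho=T\}$ the difference of the two random costs equals $\mathcal K_\eps$. By (E3),
Lemma~\ref{stop} and \eqref{mu}, the expectation of this difference over $\{\rho<T\}$ is
$O(\eps_j^{\mu/\gamma'})=o(\eps)$. Moreover
$|\mathcal K_\eps|\le3\bar\kappa|p_\eps|_\infty+n\eps$. Since $\mu\le r$, H\"older's inequality
gives
\[
\E\big[|\mathcal K_\eps|1_{\{\rho<T\}}\big]
\le C\eps_j^{\,1+\mu(1/\gamma'-1/r)}+o(\eps)\le C\eps_j^{\mu/\gamma'}+o(\eps)=o(\eps).\qedhere
\]
\end{proof}

\section{Maximum principle}\label{sec5}
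The \emph{Hamiltonian} relative to $d\theta$ is
\[
H(t,x,u,y,z)=a(t)\big(\ell(t,x,u)+\la F(t,x,u),y\ra\big)+b(t)\la\sigma(t,x,u),z\ra,
\]
and the adjoint equation is the backward SDE
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-dY=\big(A^\top Y+\hat\ell_x(t,0)\big)\,dt+S^\top Z\,dc-Z\,d\tM-dN,\\[2pt]
Y(T)=\hat h_x(0).
\end{array}\right.
\end{equation}
Here $Y$ is adapted and c\`adl\`ag, $Z$ is an integrand, and $N$ is a local martingale orthogonal
to $M$ with $N(0)=0$. Our $Z$ corresponds to $Z\Q^{1/2}$ in \cite{AH}. Since $A$, $S$ and $c$ may
be unbounded, solvability has to be deduced from (E2).

\begin{thm}\label{adjoint}
Equation \eqref{adj} has exactly one solution such that
\begin{equation}\label{class}
|Y|_\infty+\Big(\int_0^T|Z|^2dc\Big)^{1/2}\in L^q(\Omega)
\quad\text{whenever}\quad\frac1q>\frac1\gamma+\frac1r .
\end{equation}
For every input whose size has all moments, the solution of \eqref{lin} satisfies
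\begin{equation}\label{dual}
\E\,\mathcal L(p)=\E\Big[\la Y(\tau),\xi\ra+\int_0^T\la Y,f\ra\,dt+\int_0^T\la Z,g\ra\,dc\Big].
\end{equation}
\end{thm}
\begin{proof}
Take any solution satisfying \eqref{class}. By It\^o's formula
\[
\la Y(t),p(t)\ra-\la Y(\tau),\xi\ra1_{\{t\ge\tau\}}
+\int_0^t\big(\la\hat\ell_x(s,0),p\ra-\la Y,f\ra\big)ds-\int_0^t\la Z,g\ra\,dc
\]
is a local martingale starting at $0$. Its supremum is integrable, because $|p|_\infty\in L^q$ for
all $q<r$ by Lemma~\ref{unb}, and $1/\gamma+2/r<1$. This proves \eqref{dual}. Write
$p^{\tau,\xi}$ for the solution with input $(\tau,\xi,0,0)$. Then \eqref{dual} implies
\begin{equation}\label{Yform}
\la Y(\tau),x\ra=\E[\mathcal L(p^{\tau,x})\mid\F_\tau],\qquad x\in K .
\end{equation}
Hence $Y$ is unique, and so are $Z$ and $N$.

For existence, let $T_k=\inf\{t:R(t)\ge k\}\wedge T$, and replace $\hat h_x(0)$ and
$\hat\ell_x(\cdot,0)$ by
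\[
\hat h_x(0)1_{\{R(T)+\kappa_0<k\}}\qquad\text{and}\qquad
\hat\ell_x(\cdot,0)1_{(0,T_k]}1_{\{\kappa\le k\}} .
\]
The new terminal value vanishes on $\{T_k<T\}$, so it is $\F_{T_k}$-measurable. On $(0,T_k]$ the
data, the coefficients and $\theta$ are bounded. The usual contraction argument, in the norm
$(\E\int_0^{T_k}e^{\lambda\theta}(|Y|^2d\theta+|Z|^2dc))^{1/2}$ with $\lambda$ large, gives a
square integrable solution there (cf. \cite{EH,AH09}). Extend $Y,Z$ by zero and $N$ by a constant.
We obtain a solution $(Y_k,Z_k,N_k)$ on $[0,T]$ for the truncated data.

Let $(Y,Z,N)$ now denote the difference of the solutions with indices $l\ge k$, and let
$(\zeta,\varphi)$ be the difference of their data. Put
\[
V=|\zeta|+\int_0^T|\varphi|\,dt,\qquad\Xi=\int_0^TR\,\big(|Y|\,dt+|Z|\,dc\big).
\]
By dominated convergence $\|V\|_\gamma\to0$ as $k\to\infty$, uniformly in $l$. Fix $q>1$ as in
\eqref{class}, and $q_0$ with $1/q'<1/q_0<1/\gamma'-1/r$. For a bounded random variable
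$\chi\ge0$ let $\chi_t=\E[\chi\mid\F_t]$, and consider the input
\[
f(t)=1_{(0,T_l]}R(t)\chi_{t-}\frac{Y(t-)}{|Y(t-)|},\qquad
g(t)=1_{(0,T_l]}R(t)\chi_{t-}\frac{Z(t)}{|Z(t)|},
\]
with $0/0=0$. Its size is at most $2R(T)^2\sup_t\chi_t$. On $[0,T_l]$ the corresponding solution
$p$ is square integrable. It\^o's formula on that interval, Lemma~\ref{unb} and Doob's inequality
give
\[
\E[\chi\,\Xi]=\E\Big[\la\zeta,p(T)\ra+\int_0^T\la\varphi,p\ra dt\Big]
\le\|V\|_\gamma\,\||p|_\infty\|_{\gamma'}\le C\|V\|_\gamma\|\chi\|_{q'} .
\]
Thus $\|\Xi\|_q\le C\|V\|_\gamma$, with $C$ independent of $k,l$.

The martingale $m=Y(0)+\int Z\,d\tM+N$ satisfies $|m(T)|\le V+\Xi$. Also
$|Y|_\infty\le|m|_\infty+V+\Xi$ and $\int_0^T|Z|^2dc\le[m]_T$. By Doob's inequality and BDG,
\[
\Big\||Y|_\infty+|N|_\infty+\Big(\int_0^T|Z|^2dc\Big)^{1/2}+\Xi\Big\|_q\le C\|V\|_\gamma .
\]
So every term of the truncated equations converges, and the limit is a solution with property
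\eqref{class}.
\end{proof}

From now on $(Y,Z,N)$ is this solution. We define $\hat H$, $\delta^vH$ and $H^\circ$ as for the
coefficients, with $(y,z)=(Y(t-),Z(t))$. Let
\[
\Theta=\bar\kappa+\int_0^TR\,\big(|Y|\,dt+|Z|\,dc\big).
\]
Then $\Theta\in L^q$ for all $q$ as in \eqref{class}, and
\begin{equation}\label{Theta}
\sup_B|\partial_x^j\hat h|+\int_0^T\sup_B|\partial_x^j\hat H(t,\cdot)|\,d\theta\le\Theta,
\end{equation}
with operator norms on the left. When $j=2$ put
\[
\Gamma(p,\tilde p)=\hat h_{xx}(0)[p(T),\tilde p(T)]
+\int_0^T\hat H_{xx}(t,0)[p(t),\tilde p(t)]\,d\theta .
\]
In this case $r>4$ and $1/\gamma+3/r<1$. So there are $q_1\in(4,r)$ and $\beta>1$ with
\begin{equation}\label{Gamma}
\|\Gamma(p,\tilde p)\|_\beta\le\big\|\Theta\,|p|_\infty|\tilde p|_\infty\big\|_\beta
\le C\,\||p|_\infty\|_{q_1}\||\tilde p|_\infty\|_{q_1}.
\end{equation}
Fix an orthonormal basis $(e_i)$ of $K$, and let $\Pi_d$ be the projection onto the span of
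$e_1,\dots,e_d$.

\begin{lem}\label{second}
Let $j=2$. There is a process $P$ of bounded symmetric operators on $K$, with optional entries
$P_{ik}$, such that for every stopping time $\tau\le T$
\begin{equation}\label{Pform}
\la P(\tau)x,y\ra=\E\big[\Gamma(p^{\tau,x},p^{\tau,y})\mid\F_\tau\big],\qquad x,y\in K,
\end{equation}
and $\E\|P(\tau)\|_{L(K)}\le C$. Moreover $P_{ik}(\tau_{s+\eps})\to P_{ik}(\tau_s)$ as
$\eps\downarrow0$, in $L^q$ for every $q<\beta$.
\end{lem}
\begin{proof}
The continuous process $w^{\tau,x}=p^{\tau,x}-x1_{[\tau,T]}$ solves \eqref{lin} with input
$1_{(\tau,T]}(Ax,Sx)$. Let $\tau\le\tau'$ and $\theta(\tau')-\theta(\tau)\le\eps\le1$. The input
of $w^{\tau,x}-w^{\tau',x}$ has size at most $2R(T)|x|\sqrt\eps$, so Lemma~\ref{unb} gives
\begin{equation}\label{kolm}
\E\,|w^{\tau,x}-w^{\tau',x}|_\infty^4\le C|x|^4\eps^2 .
\end{equation}
By Kolmogorov's criterion, $s\mapsto w^{\tau_s,e_i}$ has a continuous version $W_i(s)$ with values
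in $C([0,T];K)$.

For any stopping time $\tau$ we have $W_i(\theta(\tau))=w^{\tau,e_i}$ a.s. Indeed, put
$s_l=2^{-l}\lceil2^l\theta(\tau)\rceil$. The identity holds for the stopping times $\tau_{s_l}$,
since $s_l$ takes countably many values, and \eqref{kolm} allows us to let $l\to\infty$.

Define $p^{t,e_i}=(W_i(\theta(t))+e_i)1_{[t,T]}$. The process
$\Gamma_{ik}(t)=\Gamma(p^{t,e_i},p^{t,e_k})$ has continuous paths. By \eqref{Gamma} and (E2), its
values at stopping times are bounded in $L^\beta$. Let $P_{ik}$ be its optional projection. The
asserted convergence follows from these two properties and from
$\F_{\tau_{s+\eps}}\downarrow\F_{\tau_s}$.

If $\xi=\sum_{i\le d}\xi_ie_i$ is an $\F_\tau$-measurable unit vector, then
$p^{\tau,\xi}=\sum_i\xi_ip^{\tau,e_i}$. Hence
\[
\E\Big|\sum_{i,k\le d}P_{ik}(\tau)\xi_i\xi_k\Big|\le\E|\Gamma(p^{\tau,\xi},p^{\tau,\xi})|\le C,
\]
with $C$ independent of $d$, $\tau$ and $\xi$. Choose $\xi$ to maximize the modulus, and let
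$d\to\infty$. This shows that the operator norm of the matrix $(P_{ik}(\tau))$ has expectation at
most $C$. By the optional section theorem the matrix defines a bounded operator outside an
evanescent set, on which we put $P=0$. Formula \eqref{Pform} extends from basis vectors to all
$x,y$ by \eqref{Gamma} and (E2).
\end{proof}

When $j=1$ we put $P=0$. In both cases let
\[
\mathcal H^v(t)=\delta^vH(t,0)
+\tfrac12\,b(t)\big\la P(t)\,\delta^v\sigma(t,0),\delta^v\sigma(t,0)\big\ra .
\]

\begin{lem}\label{deriv}
Let $D\subset D_{v,n}$ be predictable, with $|Y(t-)|+|Z(t)|\le n$ on $D$. For almost every $s$ the
spike variation of Section~\ref{sec4} satisfies
\[
\lim_{\eps\downarrow0}\frac{J(X_\eps,u_\eps)-J(X^*,u^*)}{\eps}=\E\,(1_D\mathcal H^v)[s].
\]
\end{lem}
\begin{proof}
Put $\Sigma=1_D\,b\,\delta^v\sigma(\cdot,0)\,\delta^v\sigma(\cdot,0)^\top$ and, for $l\ge n$,
\[
\varpi_l(t)=1_D\sup_{|x|\le1/l}\ \sum_{\phi=F,\sigma,\ell}|\delta^v\phi(t,x)-\delta^v\phi(t,0)| .
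\]
Then $\varpi_l\le2n$ and $\varpi_l\downarrow0$. Choose $s$ so that \eqref{leb} holds for the
countably many bounded processes $1_D\delta^vH(\cdot,0)$, $\varpi_l$, $\Sigma_{ik}$ and
$\tr\Sigma$. Write $\tau=\tau_s$ and $\tau'=\tau_{s+\eps}$. By Lemma~\ref{cost}, \eqref{inputs}
and \eqref{dual},
\[
J(X_\eps,u_\eps)-J(X^*,u^*)=\E I_1+\E I_2+o(\eps),
\]
where
\[
I_1=\int_0^\rho1_{D_\eps}\delta^vH(t,\Delta)\,d\theta,\qquad
I_2=1_{\{\rho=T\}}h^\circ(\Delta(T))+\int_0^\rho H^\circ(t,\Delta)\,d\theta .
\]

For fixed $l$ and small $\eps$ we have $\eta\le1/l$, and then
\[
\Big|I_1-\int_\tau^{\tau'}1_D\delta^vH(t,0)\,d\theta\Big|
\le C\eps1_{\{\rho<T\}}+C\int_\tau^{\tau'}\varpi_l\,d\theta .
\]
Divide by $\eps$, let $\eps\to0$ and then $l\to\infty$. This gives
\begin{equation}\label{I1}
\eps^{-1}\E I_1\to\E\,(1_D\delta^vH(\cdot,0))[s].
\end{equation}

To estimate $I_2$, put
\[
\Theta_\eta=\sup_{|x|\le\eta}|\partial_x^j\hat h(x)-\partial_x^j\hat h(0)|
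+\int_0^T\sup_{|x|\le\eta}|\partial_x^j\hat H(t,x)-\partial_x^j\hat H(t,0)|\,d\theta .
\]
Since $1/\gamma+(j+1)/r<1$, we have $\Theta\in L^{(r/j)'}$. By \eqref{Theta} and dominated
convergence, both $\Theta_\eta$ and $\Theta1_{\{\rho<T\}}$ tend to $0$ in this space.

If $j=1$, then $|I_2|\le\Theta_\eta|p_\eps|_\infty$. So $\E I_2=o(\eps)$ by Lemma~\ref{stop}, and
the lemma is proved in this case. If $j=2$, then
\[
\big|I_2-\tfrac12\Gamma(p_\eps,p_\eps)\big|
\le\big(\Theta_\eta+\Theta1_{\{\rho<T\}}\big)|p_\eps|_\infty^2,
\]
and the right side has expectation $o(\eps)$. In view of \eqref{I1} it remains to prove that
\begin{equation}\label{goal}
\eps^{-1}\E\,\Gamma(p_\eps,p_\eps)\to\E\tr\big(P(\tau)\Sigma[s]\big).
\end{equation}

Let $m=\int1_{D_\eps}\delta^v\sigma(\cdot,0)\,d\tM$ and $\xi=m(\tau')$. By BDG,
$|m|_\infty=O(\sqrt\eps)$ in every $L^q$. The continuous process
$w=m1_{[0,\tau')}+p^{\tau',\xi}$ solves \eqref{lin} with input
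\[
1_{(\tau,\tau']}\big(-Am,\ 1_D\delta^v\sigma(\cdot,0)-Sm\big).
\]
Compare this with \eqref{inputs}. For fixed $l$ and small $\eps$, the input of $p_\eps-w$ has size
at most
\[
\eps^{(1+\alpha)/2}+n\eps+2R(T)|m|_\infty\sqrt\eps+n\sqrt\eps\,1_{\{\rho<T\}}
+\Big(2n\int_\tau^{\tau'}\varpi_l\,d\theta\Big)^{1/2}.
\]
Letting $\eps\to0$ and then $l\to\infty$, we see that the size is $o(\sqrt\eps)$ in every $L^q$.
Lemma~\ref{unb} gives $\||p_\eps-w|_\infty\|_{q_1}=o(\sqrt\eps)$. Furthermore,
\[
\big|\Gamma(w,w)-\Gamma(p^{\tau',\xi},p^{\tau',\xi})\big|
\le|m|_\infty^2\int_\tau^{\tau'}|\hat H_{xx}(t,0)|\,d\theta,
\]
and the last integral tends to $0$ in $L^{(r/2)'}$. Together with \eqref{Gamma} this yields
\begin{equation}\label{imp}
\E\,\Gamma(p_\eps,p_\eps)=\E\,\Gamma(p^{\tau',\xi},p^{\tau',\xi})+o(\eps).
\end{equation}

For $q\ge2$, BDG and \eqref{leb} give
\[
\limsup_{\eps\downarrow0}\eps^{-1}\|\xi-\Pi_d\xi\|_q^2
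\le C\big\|\tr\big((I-\Pi_d)\Sigma[s]\big)\big\|_{q/2},
\]
which tends to $0$ as $d\to\infty$. By Lemma~\ref{unb} and \eqref{Gamma}, we may therefore replace
$\xi$ by $\Pi_d\xi$ in \eqref{imp}. After division by $\eps$, the upper limit of the resulting
error tends to $0$ as $d\to\infty$. For fixed $d$, Lemma~\ref{second} shows that
\begin{align*}
\E\,\Gamma(p^{\tau',\Pi_d\xi},p^{\tau',\Pi_d\xi})
&=\sum_{i,k\le d}\E\big[\xi_i\xi_kP_{ik}(\tau')\big]
=\sum_{i,k\le d}\E\big[\xi_i\xi_kP_{ik}(\tau)\big]+o(\eps)\\
&=\sum_{i,k\le d}\E\Big[P_{ik}(\tau)\int_\tau^{\tau'}\Sigma_{ik}\,d\theta\Big]+o(\eps)\\
&=\eps\,\E\tr\big(\Pi_dP(\tau)\Pi_d\Sigma[s]\big)+o(\eps).
\end{align*}
The trace is bounded by $n^2\|P(\tau)\|_{L(K)}$. Letting $d\to\infty$ proves \eqref{goal}.
\end{proof}

We can now prove the maximum principle.

\begin{thm}\label{main}
Let $j\in\{1,2\}$, with $G$ independent of the control if $j=1$. Let $(X^*,u^*)$ be an optimal
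pair satisfying (E1) or (E1$'$), together with (E2) and (E3), where $1/\gamma+2j/r<1$. Let
$(Y,Z,N)$ be the solution of \eqref{adj} given by Theorem~\ref{adjoint}. Let $P$ be given by
\eqref{Pform} if $j=2$, and $P=0$ if $j=1$. Then, $d\theta\,d\PP$-a.e., for all $v\in U$,
\begin{equation}\label{mp}
\begin{split}
&H(t,X^*(t),v,Y(t),Z(t))
+\tfrac12\,b(t)\big\la P(t)\,\delta^v\sigma(t,0),\delta^v\sigma(t,0)\big\ra\\
&\hspace{5cm}\ge H(t,X^*(t),u^*(t),Y(t),Z(t)).
\end{split}
\end{equation}
\end{thm}
\begin{proof}
Fix $v$ and $n$. The optional process $\mathcal H^v$ differs from some predictable process
$\widetilde{\mathcal H}^v$ only on a set with countable sections. Such a set is null, since
$\theta$ is continuous. Apply Lemma~\ref{deriv} to
\[
D=D_{v,n}\cap\{|Y(t-)|+|Z(t)|\le n\}\cap\{\widetilde{\mathcal H}^v<0\}.
\]
Optimality gives $\E\,(1_D\mathcal H^v)[s]\ge0$ for almost every $s$. Integrating in $s$ we get
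$\E\int_0^T1_D\mathcal H^v\,d\theta\ge0$, so $D$ is null. Letting $n\to\infty$ we find that
$\mathcal H^v\ge0$ a.e.

This holds simultaneously for all $v$ in a countable dense subset of $U$, and hence for all $v$ by
continuity. Since $Y(t-)=Y(t)$ a.e., we obtain \eqref{mp}.
\end{proof}

\begin{rk}\label{recover}
Optimality was used only against the controls $u_D$. These are square integrable if $u^*$ is, when
$U$ lies in a Hilbert space. Under the hypotheses of \cite{AH} we have $c(t)=t$ and
$|X^*|_\infty\in L^2$, and the cost difference in (E3) is at most
\[
C\big(1+|X^*|_\infty+|X_D-X^*|_\infty\big)|X_D-X^*|_\infty+n^2 .
\]
By Lemma~\ref{expo}, (E1$'$), (E2) and (E3) hold with $\gamma=3/2$ and every $r$. Thus
\cite[Theorem~5.3]{AH} is a special case of Theorem~\ref{main}.

The same verification works for $j=2$ when $G$ depends on the control, with linear growth, and the
data also have bounded continuous second derivatives in $x$. For such data \eqref{mp} answers the
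question left open in \cite{AH}.
\end{rk}

\section{Sharpness of the conditions and examples}\label{sec6}
In this section $c=\la M\ra$. We first show that the exponents in \eqref{exponents} cannot be
improved, even when $F$ and $G$ are smooth in $x$ with bounded derivatives.

\begin{thm}\label{sharp}
Let $j\in\{1,2\}$ and $\gamma,r\in(1,\infty)$ with $1/\gamma+2j/r>1$. There is a finite
dimensional problem, driven by a real square integrable martingale in a Brownian filtration, with
an optimal pair which satisfies (E1)--(E3), but for which \eqref{mp} fails for every choice of
$Y,Z,P$. The mappings $F,G$ are deterministic and have bounded $x$-derivatives of all orders. If
$r<2j$, the costs can be taken deterministic and bounded, with bounded $x$-derivatives of all
orders.
\end{thm}
\begin{proof}
Put $w=0$ if $r<2j$, and $w=r/\gamma$ otherwise. In both cases $r-w<2j$. So we can choose
$r_0>r$, $d\in\mathbb N$ and $\vartheta\in(j-1,j)$ with
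\[
\frac{r_0-w}{\beta}\le\vartheta,\qquad\text{where }\beta=2-2^{1-d}.
\]
Let $W$ be a real Brownian motion with its augmented natural filtration. Let $\Lambda\ge0$ be a
function of $W(2)-W(1)$ such that $\Phi=e^{\Lambda/2}$ satisfies $\PP(\Phi\ge y)=y^{-r_0}$ for
$y\ge1$. Put $T=2d+1$, and let $dM=dW$ on $[0,2]$ and $dM=\sqrt\Lambda\,dW$ on $(2,T]$. Then
$\la M\ra_T$ has all moments.

Take $K=\mathbb C^d$, viewed as a real space, $U=[-1,1]$ and $x_0=0$. Let
\[
\varphi(x)=\frac{2|x|^2}{1+|x|^2}\ge|x|^2\wedge1,\qquad x\in\mathbb C .
\]
The coordinates of the state are constant in time, except that
\[
\begin{array}{ll}
dX_1=|u|\,dt\ \ (j=1)\quad\text{or}\quad dX_1=u\,dM\ \ (j=2)&\text{on }(0,1],\\[2pt]
dX_k=\mathrm iX_k\,dM&\text{on }I_k=(2k,2k+1],\ 1\le k\le d,\\[2pt]
dX_{k+1}=\varphi(X_k)\,dt&\text{on }(2k+1,2k+2],\ 1\le k<d .
\end{array}
\]
The costs are $h(x)=\Phi^w\varphi(x_d)$ and $\ell=-\nu|u|^\vartheta1_{(0,1]}(t)$, where $\nu>0$
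will be chosen below. The pair $X^*=0$, $u^*=0$ has cost $0$.

We first check the assumptions for this pair. Since $\Phi^w\in L^\gamma$, (E1) and (E3) hold. As
$\varphi_x(0)=0$, equation \eqref{lin} splits into $d$ separate equations. Let
\[
\Psi_k(t)=\exp\Big(\mathrm i\int_0^t1_{I_k}\,dM+\frac12\int_0^t1_{I_k}\,dc\Big),
\qquad\text{so that}\quad1\le|\Psi_k|\le|\Psi_k(T)|=\Phi .
\]
Variation of constants gives
\[
p_k(t)=\Psi_k(t)\Big(\Psi_k(\tau)^{-1}\xi_k1_{\{t\ge\tau\}}
+\int_0^t\Psi_k^{-1}\big(f_k\,ds+g_k\,dM-\mathrm i1_{I_k}g_k\,dc\big)\Big).
\]
If $|\iota|\le1$, then $|p_k|_\infty\le\Phi\,(1+c(T)^{1/2}+|m|_\infty)$, where $m$ is a martingale
with $\la m\ra_T\le1$. Since $r<r_0$, H\"older's inequality gives (E2).

Next we prove optimality. For any control put $y_0=|X_1(1)|$ and $y_k=|X_k(T)|$. Then
$y_1=\Phi y_0$ and $y_{k+1}\ge\Phi(y_k^2\wedge1)$. By induction
\[
y_k\ge1\wedge\Phi^{-1}(\Phi^2y_0)^{2^{k-1}} .
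\]
In particular $y_d\ge1$ whenever $\Phi^\beta y_0\ge1$. Since $\Phi$ is independent of $\F_1$,
\begin{equation}\label{lower}
\E[h(X(T))\mid\F_1]\ge(y_0\wedge1)^{(r_0-w)/\beta}\ge(y_0\wedge1)^\vartheta .
\end{equation}
We claim that, for some $\nu>0$ independent of the control,
\begin{equation}\label{claim}
\E(y_0\wedge1)^\vartheta\ge\nu\,\E\int_0^1|u|^\vartheta dt .
\end{equation}
For $j=1$ this is Jensen's inequality, with $\nu=1$.

For $j=2$ let $\tau$ be the first time in $[0,1]$ at which $|X_1|=3$. If there is no such time,
then $y_0^\vartheta\le9(y_0\wedge1)^\vartheta$. On $\{\tau\le1\}$ we have
$\E[y_0^\vartheta\mid\F_\tau]\le10$, while $\PP(y_0\ge1\mid\F_\tau)\ge3/4$ by Chebyshev's
inequality. Hence $\E y_0^\vartheta\le14\,\E(y_0\wedge1)^\vartheta$. Since $1<\vartheta<2$,
Jensen's inequality, BDG and Doob's inequality give
\[
\E\int_0^1|u|^\vartheta dt\le\E\Big(\int_0^1u^2dt\Big)^{\vartheta/2}\le C\,\E y_0^\vartheta .
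\]
This proves \eqref{claim}. By \eqref{lower} and \eqref{claim}, $J\ge0$ for every control, so
$(X^*,u^*)$ is optimal.

Finally, fix $t\in(0,1)$ and any values of $Y(t),Z(t),P(t)$. Adding the inequalities \eqref{mp}
for $v$ and $-v$ gives $\nu|v|^\vartheta\le C|v|^j$. This is false for small $v\ne0$, because
$\vartheta<j$.
\end{proof}

We now fix the noise and let the problem vary. A problem of Section~\ref{sec3}, with any $K$ and
$U$, is called \emph{regular of order $j$} if $G$ takes values in $L(E;K)$ and $F,G,\ell,h$ have
continuous $x$-derivatives of orders $1,\dots,j$ bounded by a constant. As before, $G$ is
uncontrolled if $j=1$.

We say that the \emph{maximum principle holds} at an optimal pair if \eqref{mp} is satisfied by
processes $Y,Z,P$ on $(0,T]$ with the following properties on each $[t_0,T]$, $t_0>0$. The pair
$(Y,Z)$ solves \eqref{adj} for some orthogonal local martingale $N$. If $j=2$, then $P$ satisfies
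\eqref{Pform}, where only conditional integrability is required.

\begin{thm}\label{char}
Let $M$ be a continuous $E$-valued local martingale and let $j\in\{1,2\}$. The following are
equivalent.

\smallskip\noindent
$(i)$ $\E[\exp(\lambda\la M\ra_T)\mid\F_t]<\infty$ a.s., for all $\lambda>0$ and $t\in(0,T]$.

\smallskip\noindent
$(ii)$ The maximum principle holds at every optimal pair of every regular problem of order $j$
driven by $M$.
\end{thm}
\begin{proof}
Assume $(i)$ and fix $t_0\in(0,T)$. For $k,l\in\mathbb N$ choose constants $C_{k,l}$ such that the
event $\{\E[e^{l\la M\ra_T}\mid\F_{t_0}]\le C_{k,l}\}$ has probability at least $1-2^{-k-l}$. The
intersection $\Omega_k\in\F_{t_0}$ of these events over $l$ has probability at least $1-2^{-k}$.
Under $\PP(\cdot\mid\Omega_k)$, the variable $\la M\ra_T$ has all exponential moments.

Consider the problem on $[t_0,T]$ under this measure, started from $X^*(t_0)$, with the cost
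incurred before $t_0$ added to $h$. The restriction of $(X^*,u^*)$ is optimal for it. Otherwise a
better pair, extended by $(X^*,u^*)$ outside $(t_0,T]\times\Omega_k$, would improve the original
one.

Since $\tr\Q=1$, the derivatives of $\sigma$ are bounded. So (E1$'$) holds if $j=1$, and (E1)
holds if $j=2$. The equation for $X_D-X^*$ is Lipschitz, hence solvable, and the cost difference
in (E3) is at most $C|X_D-X^*|_\infty+n^2$. By Lemma~\ref{expo}, (E2) and (E3) hold for all $r$
and $\gamma$. Theorem~\ref{main} gives \eqref{mp} on $[t_0,T]\times\Omega_k$.

The process $Y$ is given by \eqref{Yform}, it determines $Z$, and $P$ is then given by
\eqref{Pform}. So the processes obtained for different $t_0$ and $k$ agree on their common domain.
Letting $k\to\infty$ and $t_0\downarrow0$ proves $(ii)$.

Conversely, suppose that $(i)$ fails for some $\lambda$ and $t_0\in(0,T)$. Put
$\Phi=\exp(\lambda(\la M\ra_T-\la M\ra_{t_0}))$. With a regular conditional distribution of $\Phi$
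define
\[
V(\omega,v)=\E[\tanh(v\Phi)\mid\F_{t_0}](\omega),\qquad v\ge0 .
\]
This function is continuous, concave and nondecreasing in $v$, and vanishes at $0$. As
$v\downarrow0$, the quotient $V(v)/v$ increases to $\E[\Phi\mid\F_{t_0}]$, which is infinite with
positive probability. By Egorov's theorem the divergence is uniform on some $\Omega_0\in\F_{t_0}$
with $\PP(\Omega_0)>0$. Hence $\psi(v)=\inf_{\omega\in\Omega_0}V(\omega,v)$ is continuous and
concave, $\psi(0)=0$, and
\begin{equation}\label{cusp}
\psi(v)/v\to\infty\quad\text{as }v\downarrow0 .
\end{equation}

We use the standard representation of the Clifford relations. Let $(k_i)$ be an orthonormal basis
of $E$. Let $K$ have an orthonormal basis $(e_I)$ labelled by the finite sets $I$ of indices, and
put
\[
O_ie_I=(-1)^{\#\{l\in I:\ l\le i\}}\,e_{I\triangle\{i\}} .
\]
The operators $O_i$ are orthogonal, skew symmetric and anticommuting. For every $x\in K$ the
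vectors $O_ix$ therefore have norm $|x|$, and they are orthogonal to $x$ and to each other. Thus
the operator $O(x):k\mapsto\sum_i\la k,k_i\ra O_ix$ is $|x|$ times an isometry, with range
orthogonal to $x$.

Take $U=[0,1]$, $x_0=0$, and
\[
F(t,x,u)=t_0^{-1}\,u\,e_\emptyset\,1_{\{t\le t_0\}},\qquad
G(t,x)=\sqrt{2\lambda}\,O(x)\,1_{\{t>t_0\}} .
\]
Let $\Psi$ solve the state equation on $[t_0,T]$ with $\Psi(t_0)=e_\emptyset$. It\^o's formula
gives $d|\Psi|^2=2\lambda|\Psi|^2d\la M\ra$, so $|\Psi(T)|=\Phi$. With
$\chi_t=\PP(\Omega_0\mid\F_t)$ define
\[
h(x)=\tanh\big(\Phi^{-1}\la x,\Psi(T)\ra\big),\qquad
\ell(t,x,u)=-t_0^{-1}\chi_{t-}\,\psi(u)\,1_{\{t\le t_0\}} .
\]
This problem is regular of both orders. For any control we have $X(T)=\bar u\,\Psi(T)$, where
$\bar u=t_0^{-1}\int_0^{t_0}u\,dt$. By Jensen's inequality
\[
\E h(X(T))=\E V(\bar u)\ge\E[1_{\Omega_0}\psi(\bar u)]
\ge\frac1{t_0}\,\E\int_0^{t_0}\chi_{t-}\psi(u(t))\,dt .
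\]
So $J\ge0$, and $u^*=0$ is optimal. For almost every $t<t_0$, inequality \eqref{mp} would give
$v\la Y(t),e_\emptyset\ra\ge\chi_{t-}\psi(v)$ for all $v\in[0,1]$, a.s. By \eqref{cusp} this
forces $\chi_{t-}=0$ a.s., which contradicts $\E\chi_{t-}=\PP(\Omega_0)>0$.
\end{proof}

We end with two classes of problems covered by Theorem~\ref{main}. In both, $x_0$ is deterministic
and $G$ takes values in $L(E;K)$. The costs are $C^2$ in $x$, and they and their first two
$x$-derivatives grow at most polynomially in $x$, uniformly in the other variables.

\begin{ex}\label{ex1}
Let $F(x,u)=A_0x+B_0(x,x)+f(u)$. Here $A_0$ is a bounded operator, $f$ is bounded, and $B_0$ is a
bounded bilinear map with $\la B_0(x,x),x\ra=0$. The Lorenz system has this form. Polarization
gives
\[
\la F_x(x,u)y,y\ra=\la A_0y,y\ra-\la B_0(y,y),x\ra .
\]
So $F$ is not even one-sided Lipschitz, unless its quadratic part vanishes. Let $G(x,u)$ be
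bounded, with bounded continuous $x$-derivatives of orders $1$ and $2$, and let $\la M\ra_T$ have
all exponential moments.

It\^o's formula for $(1+|X|^2)^{1/2}$ and Gronwall's inequality give
\[
|X|_\infty\le C(1+\la M\ra_T+|m|_\infty),
\]
where $m$ is a continuous local martingale with $\la m\ra\le C\la M\ra$. Thus solutions do not
explode, and $|X|_\infty$ has all exponential moments, uniformly in the control. Hence (E3) holds
for every $\gamma$, and so does (E1), with
$R(t)=C(1+\theta(t)+\sup_{s\le t}|X^*(s)|)$. Lemma~\ref{expo}, with $k=R$ and $L$ constant, gives
(E2) for every $r$. Every optimal pair therefore satisfies \eqref{mp} with $j=2$.
\end{ex}

\begin{ex}\label{ex2}
Assume only that $\la M\ra_T$ has all moments. This allows $M=\int e^{W_1}dW_2$ for Brownian
motions $W_1,W_2$, a martingale for which Theorem~\ref{char}$(i)$ fails. In $K=K_1\times K_2$
consider
\[
dX_1=F_1(X_1,u)\,dt+G_1(u)\,dM,\qquad
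dX_2=F_2(X_1,X_2,u)\,dt+G_2(X_1,u)\,dM .
\]
Suppose that the coefficients are bounded at $x=0$ and have bounded continuous $x$-derivatives of
orders $1$ and $2$.

Apply Gronwall's inequality and BDG to the first component and then to the second. This bounds
all moments of $|X|_\infty$, uniformly in the control. Equation \eqref{lin} has the same
triangular form, and the same argument gives (E2) for every $r$. Hence \eqref{mp} holds with $j=2$
at every optimal pair, although $\la M\ra_T$ may have no exponential moment.
\end{ex}

\end{document}
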